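\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{A Tight Memory--Sample Bound for Policy Evaluation\\ with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the slow transient of TD(0) with linear function approximation is forced by its small memory. Consider $d$ features with condition number $\kappa$, a discount factor $\gamma$, and independent transitions with polynomially small noise. Least squares reaches accuracy $\epsilon$ from $O(d)$ transitions, using about $d^2$ bits. We prove that the optimal number of transitions is
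$\Theta\big(\frac{d\sqrt\kappa}{1-\gamma}\log\frac1\epsilon\big)$
for every memory size between $\widetilde O(d)$ and $d^2/\mathrm{poly}(\kappa,\frac1{1-\gamma},\frac1\epsilon,\log d)$ bits. The lower bound places no restriction on the form of the algorithm or on its running time. In particular, for well-conditioned features, plain TD(0) is optimal up to a constant throughout this range. For a single sample path with independent states, the answer is $\Theta(d\sqrt\kappa\log\frac1\epsilon)$. This proves a small-noise form of a conjecture of Sharan, Sidford and Valiant on linear regression, with the sharp exponent.
\end{abstract}

\section{Introduction}

TD(0) with linear function approximation evaluates a policy by updating a single vector of $d$ weights \citep{TVR}. Least-squares methods solve the same problem by accumulating a $d\times d$ matrix \citep{BB}. They need fewer samples, but their storage is prohibitive when $d$ is large. Our goal is to decide whether some algorithm has both advantages.

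The cost of using TD(0) is visible in its finite-time guarantees. The all-time concentration bound of \citet{CB} forgets the initial error at the rate $\exp(-(1-\alpha)\sum_k a(k))$. Here $a(k)$ are the stepsizes, and $1-\alpha$ is at most $2(1-\gamma)$ times the smallest eigenvalue of the feature covariance. The transient is therefore long if the features are ill conditioned or if $\gamma$ is close to one. One might hope to remove it by sketching, low-rank preconditioning, experience replay or some other device. We show that momentum improves the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, and that no further gain is possible without nearly quadratic memory.

The obstacle to such a lower bound is that a general algorithm may store arbitrary functions of its samples and combine them much later. Moreover, the data seen after $O(d)$ steps already determine the answer, so the proof has to track what is forgotten. We do this by enlarging the record of memory states in a controlled way. Given the enlarged record, the log-likelihood of the unknown transition matrix has a gradient of small \emph{operator norm} outside a subspace of small dimension. Integration by parts on the orthogonal group then shows that the algorithm learns at most a constant number of further powers of this matrix, applied to a given vector, for every $d$ samples.

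\subsection{Related Works}
Finite-time upper bounds for TD(0) were given by \citet{Bhandari} and \citet{Srikant}. All-time bounds for TD(0) and for contractive stochastic approximation appear in \citet{CB}, \citet{CMZ}, \citet{Qian}, \citet{AMZ} and \citet{Chandak26}. \citet{KB} and \citet{LO} obtain rates for the value error that are free of the smallest eigenvalue and decay polynomially in time. Low-rank compromises between TD and least squares were proposed by \citet{Gehring} and \citet{Pan}.

Known lower bounds on the transient restrict how the algorithm accesses or uses the data. This is so for the oracle bounds of \citet{NY} and \citet{BHSW}, and for the policy evaluation bound of \citet{LLP}, which assumes a span condition. They do not cover a general algorithm that sees the samples themselves.

Quadratic memory lower bounds for learning begin with \citet{Raz}. The closest work to ours is that of \citet{SSV}. For regression with isotropic Gaussian features and exponentially small noise, they show that $d^2/4$ bits of memory force $\Omega(d\log\log(1/\epsilon))$ samples for small $\epsilon$. They conjecture that, for ill-conditioned Gaussian features, subquadratic memory forces $d\cdot\mathrm{poly}(\kappa)$ samples. To our knowledge, no lower bound polynomial in $\kappa$ was known. Other memory bounds for continuous problems concern worst-case streams \citep{DKS} or oracles for nonsmooth convex problems \citep{MSSV,Blanchard}.

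We borrow several ideas. Bounding the Fisher information of a message by its length is due to \citet{BHO}. Capturing a matrix by a random sample of its rows follows \citet{RV}. Infinitesimal rotations are a standard tool in Stein's method \citep{Meckes}. The accelerated algorithm in our upper bound, and its potential function, are those of \citet{Jain}.

\subsection{Outline and Notation}
Section~\ref{sec:background} describes the model and the hard instances. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the lower bounds. Appendix~\ref{app:A} collects standard facts. Appendix~\ref{app:B} proves the lemmas and the upper bounds.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $\cV$ is $P_\cV$, and $\row(B)$ is the row space of a matrix $B$. The constants $c,C$ and those implicit in $O(\cdot)$ are universal. Within proofs they may change from line to line.

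\section{Background on TD(0)}\label{sec:background}
We identify a state with its feature vector in $\RR^d$. A transition is a triple $(Y,r,Y')$, consisting of a state drawn from the stationary law, a reward and the next state. The temporal difference of a weight vector $x$ is
\[
\delta(x)=r+\gamma Y'^Tx-Y^Tx,\qquad 0\le\gamma<1.
\]
The target is the solution $x^*$ of $E[Y\delta(x^*)]=\mathbf 0$. Given transitions $(Y_k,r_k,Y_k')$, TD(0) with stepsize $a$ is
\begin{equation}\label{eq:td}
x_k=x_{k-1}+a\,Y_k\big(r_k+\gamma Y_k'^Tx_{k-1}-Y_k^Tx_{k-1}\big).
\end{equation}
Let $\Sigma=E[YY^T]=E[Y'Y'^T]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mono}
E\big[(Y^Te)\,(Y-\gamma Y')^Te\big]\ge(1-\gamma)\,e^T\Sigma e\qquad\text{for all }e\in\RR^d,
\end{equation}
so $x^*$ exists and is unique when $\Sigma$ is invertible.

\subsection{Assumptions}
\begin{enumerate}
\item \emph{Instances.} The class $\cC(d,\kappa,\gamma,\nu)$ consists of the centered Gaussian triples $(Y,r,Y')$ in which $Y$ and $Y'$ have the same covariance $\Sigma$, and
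\[
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|x^*\|\le1,\qquad E[\delta(x^*)^2]\le\nu^2 .
\]
The law of $(r,Y')$ given $Y$ defines a Markov reward process with stationary law $\mathcal N(0,\Sigma)$. By Gaussianity $E[\delta(x^*)\mid Y]=0$, so its value function is exactly $s\mapsto s^Tx^*$. The sampling is thus on-policy and there is no approximation error. We put
\[
H=\sqrt\kappa\,\frac{1+\gamma}{1-\gamma}.
\]

\item \emph{Algorithms.} An \emph{$M$-bit algorithm} has a memory state in $\{0,1\}^M$ and reads its samples one at a time. The new state is an arbitrary measurable function of the time, the old state and the current sample. The output $\hat x$ is a function of the last state. These functions may depend on the parameters of the class and on a random seed of unlimited length. Only the storage between samples is restricted.
\end{enumerate}

Let $n^*(M)$ be the least $n$ for which some $M$-bit algorithm, given $n$ independent transitions, achieves $\|\hat x-x^*\|\le\epsilon$ with probability at least $1/2$ on every instance in $\cC(d,\kappa,\gamma,\nu)$.

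\subsection{Formulation as a Resolvent Problem}\label{sec:hard}
Fix a unit vector $b$. For an orthogonal matrix $U$ and $\sigma>0$, a \emph{$\sigma$-sample of $U$} is a pair
\[
(g,\;U^Tg+\sigma z),\qquad g,z\sim\mathcal N(0,I_d)\text{ independent}.
\]
We turn such a sample into a transition. Set
\[
\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\theta=\frac{\beta+\gamma}{1+\beta\gamma}=\frac{H-1}{H+1},\qquad
\omega=\frac{\sqrt{1-\theta^2}}2,\qquad \sigma=\frac{\nu}{2H}.
\]
With $h=(U^Tg+\sigma z)/\sqrt{1+\sigma^2}$, define
\begin{equation}\label{eq:hard}
Y=\frac{g-\beta h}{1+\beta},\qquad Y'=\frac{h-\beta g}{1+\beta},\qquad r=\frac{1+\gamma}{1+\theta}\,\omega\, g^Tb .
\end{equation}
This conversion does not require knowledge of $U$. The next lemma shows that policy evaluation now amounts to computing
\begin{equation}\label{eq:res}
x_U=\omega(I-\theta U)^{-1}b=\omega\sum_{i\ge0}\theta^iU^ib .
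\end{equation}

\begin{lemma}\label{lem:hard}
If $\nu\le1/4$ and $\|x_U\|\le3/4$, then \eqref{eq:hard} belongs to $\cC(d,\kappa,\gamma,\nu)$ and $\|x^*-x_U\|\le\nu$.
\end{lemma}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold whenever $d\ge3$, $H\ge3$, $0<\epsilon\le c$ and $0<\nu\le\epsilon/(10H)$.
\begin{enumerate}[(a)]
\item If $1\le M\le d^2(\nu/\log d)^C$, then
\[
n^*(M)\ \ge\ c\,dH\log(1/\epsilon).
\]
\item If $M\ge Cd\log(d/\nu)$, then $n^*(M)\le C\,dH\log(1/\epsilon)$. With this memory, TD(0) itself succeeds with $C\sqrt\kappa\,dH\log(1/\epsilon)$ transitions.
\item If $M\ge Cd^2\log(d/\nu)$, then $n^*(M)\le64d$.
\end{enumerate}
\end{theorem}

Part (a) is the new contribution. Parts (b) and (c) show that it is tight and that memory is its cause. We deduce (a) from the following limit on how fast powers of a matrix can be learned.

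\begin{theorem}\label{thm:speed}
There is a universal constant $C_1$ with the following property. Let $d\ge3$ and $N\ge2$ be integers, and suppose that
\[
\sigma\ge1/N,\qquad n\le Nd,\qquad 1\le M\le d^2/(N\log d)^{C_1}.
\]
Let $U$ be a Haar distributed orthogonal matrix. If an $M$-bit algorithm reads $n$ independent $\sigma$-samples of $U$ and outputs $\hat x$ with $\|\hat x\|\le1$, then
\[
E|\langle\hat x,U^jb\rangle|\le e^{C_1(1+n/d)}\,4^{-j}+\frac1N,\qquad 0\le j\le N .
\]
Also, $E|\langle b,U^jb\rangle|\le1/N$ for $1\le j\le N$.
\end{theorem}

\begin{remark}
For bounded $\kappa$, Theorem~\ref{thm:main} says that \eqref{eq:td} is optimal up to a constant factor among all algorithms obeying the memory bound in (a). That bound allows $M=d^{2-u}$, for fixed $u\in(0,1)$ and large $d$, as soon as $\nu\ge d^{-u/(2C)}$. Thus $H$ and $1/\epsilon$ may be small powers of $d$, and $d^{1+\Omega(u)}$ samples are then necessary. The exponent $C$ given by our proof is large, and we have not tried to reduce it.
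\end{remark}

\begin{remark}
The dependence on $\kappa$ persists on a single sample path, even for a chain that mixes in one step.
\begin{corollary}\label{cor:path}
Let the states $Y_1,Y_2,\ldots$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $r_k$ be $Y_k^Tx^*$ plus independent centered Gaussian noise of variance at most $\nu^2$, where $\|x^*\|\le1$. The algorithm reads the path $(Y_k,r_k)_{k\ge1}$. Then Theorem~\ref{thm:main} holds for the optimal sample size with $H=\sqrt\kappa$, for every discount factor. In particular, this sample size is $\Theta(d\sqrt\kappa\log(1/\epsilon))$ whenever
\[
Cd\log(d/\nu)\le M\le d^2(\nu/\log d)^C .
\]
\end{corollary}
Indeed, the value function is $s^Tx^*$ for every discount factor. The pairs $(Y_k,r_k)$ are exactly the first two components of transitions from $\cC(d,\kappa,0,\nu)$, and the algorithms in (b) and (c) do not use $Y'$ when $\gamma=0$.

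This is also the regression problem of \citet{SSV}. Corollary~\ref{cor:path} establishes their conjectured polynomial dependence on $\kappa$ with two qualifications. The noise is polynomially small rather than zero, and the memory threshold is $d^2$ divided by a polynomial rather than $\Omega(d^2)$. We do not claim the factor $1/(1-\gamma)$ for a single path.
\end{remark}

\begin{remark}
Continuous states are not essential for the lower bound. In \eqref{eq:hard}, $r$ is a known linear function of $(Y,Y')$. Round $Y$ and $Y'$ to a finite grid and evaluate this function at the rounded pair. The rounded states have equal marginals and a joint law of full support, so they define a finite irreducible aperiodic chain with bounded features. As the grid becomes large and fine, the second moments converge uniformly in $U$, and hence so does $x^*$. The rounded data are still functions of $\sigma$-samples, so the proof of (a) applies. For Corollary~\ref{cor:path}, take the rounded pair $(Y_k,r_k)$ as the state. This gives finite chains with deterministic rewards observed along one path, which is the setting of \citet{CB}.
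\end{remark}

\section{Proof of the Main Result}\label{sec:proof}
We prove Theorem~\ref{thm:speed} first and then Theorem~\ref{thm:main}(a). The labels (A1)--(A5) refer to Appendix~\ref{app:A}. All lemmas are proved in Appendix~\ref{app:B}.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
By conditioning on the seed, we may assume that the algorithm is deterministic. Let $c_1\in(0,1)$ be a universal constant to be chosen at the end. No implicit constant below depends on it. Set
\[
\eta=c_1N^{-14},\qquad \zeta=N^2\sqrt\eta,\qquad p=\frac\eta N,\qquad J=\lceil2\log_2d\rceil,\qquad m=\Big\lfloor\frac{\eta^3d}{(NJ)^4}\Big\rfloor .
\]
The hypothesis on $M$ implies $d\ge(N\log d)^{C_1/2}$. If $C_1$ is large enough in terms of $c_1$, we therefore have
\begin{equation}\label{eq:par}
N(M+J)\le\eta m^2,\qquad 2Nd\le m^2,\qquad N\le\eta d,\qquad Ne^{-d/1000}\le\eta .
\end{equation}

Divide the samples into \emph{batches} of size $m$, and the batches into \emph{windows} of $\lfloor d/(5000m)\rfloor$ batches each. A window contains between $d/10^4$ and $d/5000$ samples. After appending samples that the algorithm ignores, there are $S\le1+10^4n/d$ complete windows and at most $2Nd$ samples.

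Let $X_t$ be the $m\times d$ matrix whose rows are the vectors $g^T$ of batch $t$. We split the noise into $J+1$ equal parts. Thus, with $\sigma_0=\sigma/\sqrt{J+1}$, batch $t$ consists of $X_t$ and
\[
X_tU+\sigma_0(Z_{t,0}+\dots+Z_{t,J}),
\]
where the $Z_{t,j}$ are independent standard Gaussian $m\times d$ matrices.

\medskip\noindent\emph{Step 1: Enlarging the memory states.}
The gradient of the log-likelihood of a memory state may have large singular values, for example when the algorithm stores a whole sample. The following lemma appends to the state a description of the directions in which this happens. The description has a likelihood of its own, which the lemma also controls.

\begin{lemma}\label{lem:message}
Let $F:\RR^{m\times d}\to\{0,1\}^M$ be measurable, with $M\le2^J$. Let $\mu\in\RR^{m\times d}$, let $Z_0,\dots,Z_J$ be independent standard Gaussian matrices, and put $B_j=\mu+\sigma_0(Z_j+\dots+Z_J)$. There is a finite-valued function $\pi=\pi(B_0,\dots,B_J)$, whose definition does not involve $\mu$, with the following properties. It determines $F(B_0)$ and a subspace $\cL\subset\RR^m$. For each value of positive probability, its likelihood $f(\pi\mid\mu)$ is smooth and positive in $\mu$. For every $\mu$,
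\[
E\dim\cL\le\frac{M+J}{2m},\qquad
\big\|\sigma_0P_{\cL^\perp}\nabla_\mu\log f(\pi\mid\mu)\big\|\le10J\sqrt m+\Delta,\quad\text{where }E\Delta^2\le10 .
\]
\end{lemma}

Apply the lemma to batch $t$ with $\mu=X_tU$. Here $F$ is the map that gives the memory state at the end of the batch, with $X_t$ and the preceding state held fixed. We obtain $\pi_t$, $\cL_t$, $f_t$ and
\[
R_t=\sigma_0P_{\cL_t^\perp}\nabla_\mu\log f_t(\pi_t\mid X_tU).
\]
Next, \emph{mark} each batch with probability $p$, independently of everything else.

Let $I_s$ be the set of batches in the first $s$ windows. Let $\sF_s$ be the $\sigma$-field generated by all the $X_t$, all the marks, the $\pi_t$ with $t\in I_s$, and the $Z_{t,j}$ with $t\notin I_s$. Given $\sF_s$, the density of $U$ with respect to Haar measure is proportional to $\prod_{t\in I_s}f_t(\pi_t\mid X_tU)$. The Euclidean gradient of its logarithm is
\[
G_s=\sum_{t\in I_s}X_t^T\,\nabla_\mu\log f_t(\pi_t\mid X_tU).
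\]
Define increasing subspaces of $\RR^d$, starting from $\cV_0=\{\mathbf 0\}$, by
\[
\cV_s=\sum_{t\in I_s}U^TX_t^T\cL_t+\sum_{t\in I_s\text{ marked}}\big(\row(X_tU)+\row(R_t)\big).
\]

\begin{lemma}\label{lem:flat}
For $0\le s\le S$, we have $E\dim\cV_s\le5\eta d$ and $E\|P_{(U\cV_s)^\perp}G_sP_{\cV_s^\perp}\|=O(\eta d)$.
\end{lemma}

\medskip\noindent\emph{Step 2: Little is known about $U$ outside $\cV_s$.}
A \emph{query history} over $\sF_s$ is a finite sequence of queries $q$ with answers $Uq$ or $U^Tq$. Each query and its type are chosen from $\sF_s$ and the earlier answers. The \emph{domain} of the history is the span of the queries to $U$ and the answers from $U^T$. It is the subspace on which the history reveals $U$. Queries are a device of the analysis and are not available to the algorithm.

The space $\cV_s$ is the domain of such a history. First query $U^T$ on $X_t^T\cL_t$ for $t\in I_s$, and on $\row(X_t)$ for marked $t\in I_s$. The marked matrices $R_t$ are then known, and we query $U$ on their rows. Let $\sG_s$ be generated by $\sF_s$ and these answers.

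Call a random subspace $\cT$ \emph{small} if $E\dim\cT\le6\eta d$. For a random vector or scalar $u$, write $u=O_2(\lambda)$ if $(E\|u\|^2)^{1/2}=O(\lambda)$.

\begin{lemma}\label{lem:spread}
Extend the above history by at most $d/5000$ queries, possibly none. Let $\sG$ and $\cV$ be the resulting $\sigma$-field and domain. Let $w$ and $\cT$ be $\sG$-measurable, with $\|w\|\le1$ and $\cT$ small. Then for $0\le k\le N$,
\[
\text{(a)}\quad P_\cT UP_{\cV^\perp}U^kw=O_2(\zeta),\qquad\qquad
\text{(b)}\quad P_\cT\big(U^k-(UP_\cV)^k\big)w=O_2(\zeta).
\]
\end{lemma}

Put $K_s=UP_{\cV_s}$. By part (b), a small subspace known after $s$ windows sees $U^jb$ essentially as $K_s^jb$. It therefore suffices to bound
\[
\phi_s(j)=E\|K_s^jb\|^2 .
\]
We set $\phi_s(j)=1$ for $j<0$.

\medskip\noindent\emph{Step 3: The progress made in one window.}
Fix $s<S$. Let $\cX$ be the span of the vectors $g$ in window $s+1$, and put $A=P_\cX U$. Extend the history by querying $U^T$ on these vectors, and call the resulting $\sigma$-field $\sG_s'$. It determines $A$, and also $X_tU$ for every batch $t$ of the window. The noise of these batches belongs to $\sF_s$. Hence $\sG_s'$ determines their $\pi_t$, $\cL_t$ and $R_t$, and therefore $\cV_{s+1}$.

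\begin{lemma}\label{lem:window}
Let $w\perp\cV_s$ be $\sG_s$-measurable with $\|w\|\le1$, and let $\cT$ be small and $\sG_s'$-measurable. Then $P_\cT(U^k-A^k)w=O_2(N\zeta)$ for $1\le k\le N$.
\end{lemma}

Fix $0\le j<N$. Put $u_i=K_s^ib$ and $e_i=P_{\cV_s^\perp}u_i$. Then $Uu_i=u_{i+1}+Ue_i$ and $\|e_i\|^2=\|u_i\|^2-\|u_{i+1}\|^2$. Telescoping gives
\[
U^jb=u_j+y,\qquad y=\sum_{k=1}^jU^ke_{j-k}.
\]
The subspace $\cT=\cV_{s+1}+\spn(u_j)$ is small and $\sG_s'$-measurable. Lemma~\ref{lem:spread}(b), applied at stage $s+1$, gives
\begin{equation}\label{eq:one}
\|K_{s+1}^{j+1}b\|=\|P_{\cV_{s+1}}K_{s+1}^jb\|\le\|P_{\cV_{s+1}}U^jb\|+O_2(\zeta)\le\|u_j+P_\cT y\|+O_2(\zeta).
\end{equation}
The same lemma at stage $s$, with the subspace $\spn(u_j)$, gives
\begin{equation}\label{eq:two}
\langle u_j,P_\cT y\rangle=\langle u_j,(U^j-K_s^j)b\rangle=O_2(\zeta).
\end{equation}

The subspace $\cX$ is uniformly distributed, and it is independent of $U$ and of all the $e_i$. By (A4) and \eqref{eq:par}, outside an event of probability at most $2\eta$ we have $\|P_\cX UP_\cX\|\le1/8$ and $\|P_\cX Ue_i\|\le\|e_i\|/8$ for all $i<N$. These inequalities imply $\|A^ke_i\|\le8^{-k}\|e_i\|$. Lemma~\ref{lem:window} now yields
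\begin{equation}\label{eq:three}
\|P_\cT y\|\le\sum_{k=1}^j8^{-k}\|e_{j-k}\|+O_2(N^2\zeta)\le\Big(\sum_{k=1}^j32^{-k}\|e_{j-k}\|^2\Big)^{1/2}+O_2(N^2\zeta).
\end{equation}
The last step is the Cauchy--Schwarz inequality with weights $2^{-k}$.

Apart from the error terms, both sides of \eqref{eq:one} and \eqref{eq:three} are at most $2$. Squaring therefore changes the errors by a constant factor only. Taking expectations and using \eqref{eq:two}, we get
\begin{align*}
\phi_{s+1}(j+1)&\le\phi_s(j)+\sum_{k\ge1}32^{-k}\big(\phi_s(j-k)-\phi_s(j-k+1)\big)+CN^2\zeta\\
&=\frac{31}{32}\sum_{k\ge0}32^{-k}\phi_s(j-k)+CN^2\zeta .
\end{align*}
The weights on the right sum to one, so the errors of successive windows merely add. Since $K_0=0$ and $\sum_{k\ge0}(16/32)^k=2$, induction on $s$ gives
\[
\phi_s(j)\le32^s\,16^{-j}+CsN^2\zeta\qquad\text{for all integers }j\le N .
\]

The output $\hat x$ is $\sG_S$-measurable, and $S=O(N)$. Lemma~\ref{lem:spread}(b) with the subspace $\spn(\hat x)$ gives
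\[
E|\langle\hat x,U^jb\rangle|\le\sqrt{\phi_S(j)}+O(\zeta)\le6^S4^{-j}+O\big(\sqrt{N^3\zeta}\big).
\]
Here $\sqrt{N^3\zeta}=c_1^{1/4}/N$, so the last term is at most $1/N$ when $c_1$ is small. This proves the first claim. The second follows from Lemma~\ref{lem:spread}(b) with $s=0$ and $\cT=\spn(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that an $M$-bit algorithm succeeds with $n\le c\,dH\log(1/\epsilon)$ transitions. Projecting its output onto the unit ball does not increase its error, so assume $\|\hat x\|\le1$. Run it on \eqref{eq:hard} with a Haar distributed $U$. Theorem~\ref{thm:speed} applies with $N=\lceil\nu^{-4}\rceil$, provided that $C\ge5C_1$.

Since $H\ge3$, we have $\theta\ge1/2$ and $2/H\le\log(1/\theta)\le3/H$. We also have
\[
\frac{\omega}{1-\theta}=\frac{\sqrt H}2,\qquad \theta^{N/2}\le e^{-\sqrt N}\le\frac1N,\qquad \frac HN\le\frac\epsilon{100}.
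\]
Let $j$ be the largest integer with $\theta^j\ge40\epsilon$. Then $\theta^j<80\epsilon$, and for small $c$ we have $\frac H6\log(1/\epsilon)\le j\le N/2$.

For $l\in\{0,j\}$, expand $\langle x_U,U^lx_U\rangle=\omega^2\sum_{i,k\ge0}\theta^{i+k}\langle U^ib,U^{k+l}b\rangle$. The terms with $i=k+l$ sum to $\theta^l/4$. Bound the other inner products by the second claim of Theorem~\ref{thm:speed} if $i,k\le N/2$, and by one otherwise. This gives
\[
E\Big|\langle x_U,U^lx_U\rangle-\frac{\theta^l}4\Big|\le\frac H4\Big(\frac1N+2\theta^{N/2}\Big)\le\frac\epsilon{100}.
\]
In the same way, the first claim and \eqref{eq:res} give
\[
E|\langle\hat x,U^jx_U\rangle|\le e^{C_1(1+n/d)}4^{-j}+\frac HN\le80\epsilon\,e^{C_1(1+n/d)}2^{-j}+\frac\epsilon{100}\le\frac\epsilon{50}.
\]
The last inequality holds for small $c$, by the bounds on $n$ and $j$.

By Markov's inequality, these three absolute values are all at most $\epsilon$ with probability at least $0.96$. On that event $\|x_U\|\le3/4$, so the instance belongs to the class by Lemma~\ref{lem:hard}. Moreover,
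\[
\|x_U-\hat x\|\ge\langle x_U-\hat x,U^jx_U\rangle\ge\theta^j/4-2\epsilon\ge8\epsilon ,
\]
and hence $\|\hat x-x^*\|\ge7\epsilon$. But the probability that the instance is in the class and the algorithm fails is at most $1/2$. This is a contradiction.
\end{proof}

\section{Conclusions}
Below nearly quadratic memory, the optimal number of independent transitions for low-noise policy evaluation is of order $d\sqrt\kappa(1-\gamma)^{-1}\log(1/\epsilon)$. An algorithm that stores two vectors attains it, and TD(0) attains it when the features are well conditioned. Three questions remain open. The first is the exact trade-off between the memory thresholds in parts (a) and (c) of Theorem~\ref{thm:main}. The second is the noiseless case, where the likelihood is no longer smooth. The third is the joint dependence on memory, discount factor and mixing time along a single path.

\appendix
\section{Appendix A: Standard Facts}\label{app:A}
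\begin{enumerate}
\item[(A1)] \emph{Let $Z\sim\mathcal N(0,vI)$ be independent of a $\sigma$-field $\sG$. Let $\pi$ be discrete, and let $\ell$ satisfy $\sum_ae^{-\ell(a)}\le1$, the sum being over the values of $\pi$. Then $E\|E[Z\mid\pi,\sG]\|^2\le2v\,E\ell(\pi)$.}

For an event $\Omega$ and a vector $u$, Jensen's inequality gives $\exp\langle u,E[Z\mid\Omega]\rangle\le e^{v\|u\|^2/2}/P(\Omega)$. Optimizing over $u$ gives $\|E[Z\mid\Omega]\|^2\le2v\log(1/P(\Omega))$. Apply this conditionally on $\sG$, and note that the entropy of $\pi$ is at most $E\ell(\pi)$.

\item[(A2)] \emph{Let $R$ be formed by stacking fixed blocks $R_t$ with $d$ columns. Mark each block independently with probability $p$, and let $\cW$ be spanned by the rows of the marked blocks. Then $E\|RP_{\cW^\perp}\|^2\le2p^{-1}\log(d+1)\max_t\|R_t\|^2$.}

Normalize so that $\max_t\|R_t\|=1$, and let $\xi_t$ be the indicators of the marks. For $a\in[0,1]$ we have $Ee^{(p/2-\xi_t)a}\le e^{pa/2-p(1-e^{-a})}\le1$. Put $Q=\sum_t(p/2-\xi_t)R_t^TR_t$. Repeated use of the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, as in \citet{AW}, gives $E\tr e^Q\le d$. Hence $E\max(\lambda_{\max}(Q),0)\le\log(d+1)$. Finally, $w^TQw=\frac p2\|Rw\|^2$ for $w\perp\cW$.

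\item[(A3)] \emph{Suppose that, given $\sF$, the matrix $U$ has a density $f$ with respect to Haar measure. Given $\sF$ and a query history with domain $\cV$, it has a density proportional to $f$ with respect to the uniform measure on the orthogonal matrices that agree with $U$ on $\cV$.}

For constant $f$, argue by induction on the number of queries. A query $Uq$ is unchanged by right multiplication by orthogonal maps that fix $\cV+\spn(q)$ pointwise. A query $U^Tq$ is unchanged by left multiplication by those that fix $U\cV+\spn(q)$ pointwise. In each case the group preserves the current law and acts transitively on the matrices consistent with the new answer. Bayes' formula gives the general case.

\item[(A4)] \emph{Let $\cX$ be a uniformly random subspace of fixed dimension at most $d/5000$. If $U$ is Haar distributed and independent of $\cX$, then $P(\|P_\cX UP_\cX\|>1/8)\le e^{-d/1000}$. If $w$ is independent of $\cX$, then $P(\|P_\cX w\|>\|w\|/8)\le e^{-d/1000}$.}

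By rotation invariance we may fix $\cX$ and take $w$ uniform on the unit sphere. A coordinate of a uniform unit vector exceeds $1/16$ with probability at most $e^{-d/512}$. The unit sphere of $\cX$ has a $1/4$-net with at most $9^{d/5000}$ points. Each of the two norms is at most twice the maximum of the corresponding bilinear or linear form over the net. A union bound finishes the proof.

\item[(A5)] \emph{If $X$ is an $n\times d$ standard Gaussian matrix, then $E\|X\|^2=O(n+d)$. If $n\ge d$, its least singular value is at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.} See \citet{DS}.
\end{enumerate}

\section{Appendix B: Technical Proofs}\label{app:B}

\subsection{Proof of Lemma \ref{lem:hard}}
Let $\lambda=(1+\sigma^2)^{-1/2}$. Both $g$ and $h$ are standard Gaussian, and $E[gh^T]=\lambda U$. So $Y$ and $Y'$ have the common covariance
\[
\Sigma=\frac{(1+\beta^2)I-\beta\lambda(U+U^T)}{(1+\beta)^2},
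\]
whose spectrum lies in $[(1-\beta)^2/(1+\beta)^2,1]=[1/\kappa,1]$.

We have $Y-\gamma Y'=\frac{1+\gamma}{1+\theta}(g-\theta h)$ and $(g-\theta U^Tg)^Tx_U=\omega g^Tb$. Therefore
\[
\delta(x_U)=\frac{(1+\gamma)\theta}{1+\theta}\,(h-U^Tg)^Tx_U .
\]
The prefactor is at most one, so $E[\delta(x_U)^2]\le2(1-\lambda)\|x_U\|^2\le\sigma^2$.

Put $e=x^*-x_U$, so that $\delta(x^*)=\delta(x_U)-(Y-\gamma Y')^Te$. By \eqref{eq:mono} and the definition of $x^*$,
\[
(1-\gamma)\,e^T\Sigma e\le E[(Y^Te)\,\delta(x_U)]\le\sigma\sqrt{e^T\Sigma e}.
\]
Thus $\sqrt{e^T\Sigma e}\le\sigma/(1-\gamma)$. It follows that $\|e\|\le H\sigma\le\nu$ and $\|x^*\|\le1$. Finally,
\[
(E[\delta(x^*)^2])^{1/2}\le\sigma+\frac{1+\gamma}{1-\gamma}\,\sigma\le2H\sigma=\nu .\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:message}}
Fix an ordered $1/2$-net of the unit sphere of $\RR^m$ with at most $5^m$ points. To an $m\times d$ matrix $D$ we assign a list of net points as follows. Start with the empty list, and let $\cL'$ denote the span of the current list. While $\|P_{\cL'^\perp}D\|>10\sqrt m$, append the first net point $u$ with $\|D^TP_{\cL'^\perp}u\|>5\sqrt m$. Such a point exists by the net property. Each step raises $\dim\cL'$ by one and lowers $\|P_{\cL'^\perp}D\|_F^2$ by more than $25m$. So the final list has length at most $\min(m,\|D\|_F^2/(25m))$, and its span satisfies $\|P_{\cL'^\perp}D\|\le10\sqrt m$.

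Put $B_{J+1}=\mu$, $Z_{-1}=0$ and $\pi^0=F(B_0)$. For $j=0,\dots,J$ in turn, define
\[
D_j=E\big[Z_j-Z_{j-1}\,\big|\,\pi^0,\dots,\pi^j,B_{j+1}\big],
\]
and, if $j<J$, let $\pi^{j+1}$ be the list assigned to $D_j$. The conditional expectation is computed by integrating over $Z_0,\dots,Z_j$ with $B_{j+1}$ fixed. Hence, by induction, $\pi^j$ is a function of $B_0,\dots,B_j$ whose definition does not involve $\mu$. Let $\pi=(\pi^0,\dots,\pi^J)$, and let $\cL$ be the span of all the lists.

Write $\rho_j=E\|D_j\|_F^2$. By (A1), $\rho_0\le2M$. For $j\ge1$, the variables $\pi^0,\dots,\pi^{j-1}$ depend on $Z_j$ and $Z_{j-1}$ only through their sum. The difference $Z_j-Z_{j-1}$ is therefore independent of $(\pi^0,\dots,\pi^{j-1},B_{j+1})$. Apply (A1) to $\pi^j$ with $v=2$, assigning $\ell=1+3mk$ to each list of length $k$. This is allowed because $\sum_{k\ge0}5^{mk}e^{-1-3mk}\le1$. We obtain
\[
\rho_j\le4\Big(1+\frac{3m\rho_{j-1}}{25m}\Big)\le4+\frac{\rho_{j-1}}2,\qquad\text{and so}\qquad\rho_j\le2^{1-j}M+8 .
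\]
Consequently $\rho_J\le10$, and
\[
E\dim\cL\le\sum_{j<J}\frac{\rho_j}{25m}\le\frac{4M+8J}{25m}\le\frac{M+J}{2m}.
\]

The probability of a value of $\pi$ given $B_J$ is a bounded function of $B_J=\mu+\sigma_0Z_J$ alone. So $f(\pi\mid\mu)$ is a Gaussian convolution of that function. It is smooth, it is positive unless it vanishes identically, and differentiation gives $\sigma_0\nabla_\mu\log f(\pi\mid\mu)=E[Z_J\mid\pi]$.

The sequence $B_{J+1},B_J,\dots,B_0$ is a Markov chain. Hence $D_j$ is also the conditional expectation of $Z_j-Z_{j-1}$ given $\pi^0,\dots,\pi^j,B_{j+1},\dots,B_{J+1}$. These variables determine $\pi$. By the tower property,
\[
E[Z_J\mid\pi]=\sum_{j=0}^JE[Z_j-Z_{j-1}\mid\pi]=\sum_{j<J}E[D_j\mid\pi]+D_J .
\]
Since $\pi$ determines $\cL$, and $\|P_{\cL^\perp}D_j\|\le10\sqrt m$ for $j<J$, the claim follows with $\Delta=\|D_J\|_F$. \qed

\subsection{Proof of Lemma \ref{lem:flat}}
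There are at most $2Nd/m$ batches. By Lemma~\ref{lem:message} and \eqref{eq:par},
\[
E\dim\cV_s\le\frac{2Nd}m\Big(\frac{M+J}{2m}+2pm\Big)\le5\eta d .
\]

Let $X$ and $R$ be formed by stacking the $X_t$ and the $R_t$ for $t\in I_s$. Let $\cW\subset\cV_s$ be spanned by the rows of the marked $R_t$. Because $X_t^T\cL_t\subset U\cV_s$, we have $P_{(U\cV_s)^\perp}G_s=\sigma_0^{-1}P_{(U\cV_s)^\perp}X^TR$. Therefore
\[
\|P_{(U\cV_s)^\perp}G_sP_{\cV_s^\perp}\|\le\sigma_0^{-1}\|X\|\,\|RP_{\cW^\perp}\| .
\]
By Lemma~\ref{lem:message} and \eqref{eq:par},
\[
E\max_t\|R_t\|^2\le200J^2m+20\cdot\frac{2Nd}m=O(J^2m).
\]
The marks are independent of $R$, so (A2) gives $E\|RP_{\cW^\perp}\|^2=O(J^3mN/\eta)$. Also, $\sigma_0^{-1}=O(N\sqrt J)$, and $E\|X\|^2=O(Nd)$ by (A5). By the Cauchy--Schwarz inequality, the required expectation is $O(N^2J^2\sqrt{md/\eta})$. This is $O(\eta d)$ by the choice of $m$. \qed

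\subsection{Proof of Lemma \ref{lem:spread}}
We first consider a single fresh query. Let the history be extended by at most $N$ further queries, with $\sigma$-field $\widetilde\sG$ and domain $\widetilde\cV$. Let $q\perp\widetilde\cV$ be $\widetilde\sG$-measurable, and either a unit vector or zero. We claim that
\begin{equation}\label{eq:stein}
E\|P_\cT Uq\|^2=O(\eta).
\end{equation}

Condition on $\widetilde\sG$ and suppose $q\ne\mathbf 0$. Complete $v_1=q$ to an orthonormal basis $v_1,\dots,v_D$ of $\widetilde\cV^\perp$. For $i\ge2$ let $\Omega_i=v_iq^T-qv_i^T$, and let $\partial_i$ denote the derivative along $Ue^{\tau\Omega_i}$ at $\tau=0$. These rotations fix $\widetilde\cV$ pointwise, so they preserve the uniform measure in (A3). Integrating by parts against the conditional density gives
\[
E\big[\partial_i\psi+\psi\,\tr(G_s^TU\Omega_i)\,\big|\,\widetilde\sG\big]=0
\]
for every smooth function $\psi$ of $U$. Take $\psi_i=\langle P_\cT Uq,Uv_i\rangle$. Then
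\[
\partial_i\psi_i=\|P_\cT Uv_i\|^2-\|P_\cT Uq\|^2,\qquad \tr(G_s^TU\Omega_i)=(Uv_i)^TG_sq-(Uq)^TG_sv_i .
\]
Sum over $i\ge2$, and put $v=\sum_{i\ge2}\psi_iv_i$. We get
\[
D\,E\big[\|P_\cT Uq\|^2\,\big|\,\widetilde\sG\big]=E\Big[\sum_{i=1}^D\|P_\cT Uv_i\|^2+(Uv)^TG_sq-(Uq)^TG_sv\,\Big|\,\widetilde\sG\Big].
\]
The vectors $q$ and $v$ lie in $\cV_s^\perp$ and have norm at most one. So the expression inside the last expectation is at most $\dim\cT+2\|P_{(U\cV_s)^\perp}G_sP_{\cV_s^\perp}\|$. Moreover $D\ge d/2-\dim\cV_s$ and $\|P_\cT Uq\|\le1$. Hence
\[
\frac d2\,E\|P_\cT Uq\|^2\le E\dim\cV_s+E\dim\cT+2E\|P_{(U\cV_s)^\perp}G_sP_{\cV_s^\perp}\| ,
\]
and Lemma~\ref{lem:flat} gives \eqref{eq:stein}.

Now query $U$ successively on $w,Uw,U^2w,\ldots$. After $i$ of these queries, $U^iw$ is known and the domain is $\cV+\spn(w,\dots,U^{i-1}w)$. Let $q_i$ be the normalized component of $U^iw$ orthogonal to this domain, or zero if there is none. Then $P_{\cV^\perp}U^kw=\sum_{i\le k}\alpha_iq_i$ with $\sum_i\alpha_i^2\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:stein},
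\begin{equation}\label{eq:fresh}
E\|P_\cT UP_{\cV^\perp}U^kw\|^2\le\sum_{i\le k}E\|P_\cT Uq_i\|^2=O(N\eta).
\end{equation}
This proves (a).

For (b), put $K=UP_\cV$ and write
\[
U^k-K^k=\sum_{i<k}K^i\,UP_{\cV^\perp}U^{k-1-i}.
\]
The subspace $\cT_i=(K^T)^i\cT$ is small and $\sG$-measurable, and $\|P_\cT K^iu\|\le\|P_{\cT_i}u\|$ for all $u$. Applying \eqref{eq:fresh} to each term gives the bound $O_2(N^{3/2}\sqrt\eta)$, which is $O_2(\zeta)$. \qed

\subsection{Proof of Lemma \ref{lem:window}}
The domain of the extended history is $\cV'=\cV_s+U^T\cX$. Let $\cE$ be the orthogonal complement of $\cX$ in $U\cV'=U\cV_s+\cX$. It is $\sG_s$-measurable, and it is small because $\dim\cE\le\dim\cV_s$. We have
\[
U-A=P_{\cX^\perp}U=UP_{\cV'^\perp}+P_\cE U,
\]
and therefore
\[
(U^k-A^k)w=\sum_{i<k}A^i\,UP_{\cV'^\perp}U^{k-1-i}w+\sum_{i<k}A^iP_\cE U^{k-i}w .
\]
After projection onto $\cT$, each term of the first sum is $O_2(\zeta)$. This is Lemma~\ref{lem:spread}(a) for $\sG_s'$, with the subspace $(A^T)^i\cT$. In the second sum $K_sw=\mathbf 0$, so $P_\cE U^{k-i}w=P_\cE(U^{k-i}-K_s^{k-i})w$. This is $O_2(\zeta)$ by Lemma~\ref{lem:spread}(b) for $\sG_s$. There are at most $2N$ terms. \qed

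\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}
We use repeatedly that $E[\|w\|^2u^2]\le3E\|w\|^2\,E[u^2]$ for a centered jointly Gaussian vector $w$ and scalar $u$.

\medskip\noindent\emph{TD(0).}
Take $x_0=\mathbf 0$ and $a=1/(6d)$. Condition on $e=x_{k-1}-x^*$, and put $u=(Y-\gamma Y')^Te$. Stationarity gives $2E[(Y^Te)u]=E[u^2]+(1-\gamma^2)e^T\Sigma e$. Hence
\[
E\|x_k-x^*\|^2\le\|e\|^2-aE[u^2]-a(1-\gamma^2)e^T\Sigma e+6a^2d\,(E[u^2]+\nu^2)
\le\Big(1-\frac{a(1-\gamma^2)}\kappa\Big)\|e\|^2+a\nu^2 .
\]
Since $\kappa/(1-\gamma^2)\le\sqrt\kappa H\le H^2$, iteration gives
\[
E\|x_n-x^*\|^2\le e^{-n/(6d\sqrt\kappa H)}+H^2\nu^2 .
\]

\medskip\noindent\emph{The accelerated algorithm.}
We apply the method of \citet{Jain} to the regression of $\tilde r=r/(1+\gamma)$ on $\psi=(Y-\gamma Y')/(1+\gamma)$. The matrix $\Lambda=E[\psi\psi^T]$ satisfies $H^{-2}I\preceq\Lambda\preceq I$. Let $\bar x$ be the population least-squares solution. Then $\psi^T(\bar x-x^*)$ is the $L^2$ projection of $\delta(x^*)/(1+\gamma)$ onto the linear functions of $\psi$. So $\|\bar x-x^*\|\le H\nu$, and the residual variance is at most $\nu^2$.

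Let $a=1/(3d)$ and $\alpha=a/H$. Starting from $x=v=\mathbf 0$, process each transition by
\[
y=\frac{x+\alpha v}{1+\alpha},\quad z=\alpha y+(1-\alpha)v,\quad G=\psi(\psi^Ty-\tilde r),\quad x_+=y-aG,\quad v_+=z-aHG .
\]
In the following calculation, measure $x,v,y,z$ from $\bar x$. Put $\|v\|_*^2=H^{-2}v^T\Lambda^{-1}v\le\|v\|^2$ and $\Phi=\|x\|^2+\|v\|_*^2$. Given the past, $E[G]=\Lambda y$, and both $E\|G\|^2$ and $E[G^T\Lambda^{-1}G]$ are at most $3d(y^T\Lambda y+\nu^2)$. Thus
\[
E\Phi_+\le\|y\|^2+\|z\|_*^2-2\alpha\langle z,y\rangle+2a\nu^2 .
\]
By convexity, $\|z\|_*^2\le\alpha\|y\|^2+(1-\alpha)\|v\|_*^2$. Since $\alpha z=y-(1-\alpha)x$, we also have
\[
-2\alpha\langle z,y\rangle\le-(1+\alpha)\|y\|^2+(1-\alpha)\|x\|^2 .
\]
Hence $E\Phi_+\le(1-\alpha)\Phi+2a\nu^2$. In the original coordinates, this gives
\[
E\|x_n-\bar x\|^2\le2\|\bar x\|^2e^{-n/(3dH)}+2H\nu^2 .
\]

\medskip\noindent\emph{Finite precision.}
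In both algorithms, round each stored coordinate independently and without bias to a multiple of $\nu/(3d)$. This adds at most $a\nu^2$ to each one-step inequality. The constant terms in the final bounds become $2H^2\nu^2$ and $3H\nu^2$, both at most $\epsilon^2/50$. The stored vectors have second moments $O(H^2)$. By a union bound, all their coordinates stay $O(H\sqrt n)$ with probability at least $0.9$, and the algorithm may abort otherwise. So $O(\log(d/\nu))$ bits per coordinate suffice. Markov's inequality now proves (b).

\medskip\noindent\emph{Least squares.}
Store $n=64d$ pairs $(\psi,\tilde r)$ and regress $\tilde r$ on $\psi$. By (A5), the design matrix has least singular value at least $\sqrt n/(2H)$ with probability at least $0.98$. The vector of residuals at $x^*$ has norm at most $3\nu\sqrt n$ with probability at least $8/9$. Rounding the entries to multiples of $\nu/(100d)$ changes each of these two quantities by at most $\nu\sqrt n/50$. The error is then at most $7H\nu<\epsilon$. With probability at least $0.9$ all entries are $O(d)$, so $O(d^2\log(d/\nu))$ bits suffice. This proves (c). \qed

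\end{document}
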